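# A short convergence proof for a stochastic gradient method with variance control and line search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method; Line search; Variance control; Non-convex optimization

**Abstract.** In this paper we give a short proof of the non-convex convergence theorem of Franchini, Porta, Ruggiero, Trombini and Zanni for a stochastic gradient method with summable variances and a monotone or non-monotone line search. The proof completes one square and sums the resulting inequality, with no case distinction and no martingale convergence theorem. It covers every maximal learning rate below $2/L$ and all line search parameters. The published statement contains two errors in its constants, which we exhibit and correct without adding hypotheses. Our bound is at least as strong as the one derived in the original proof whenever that derivation applies. The results for convex and Polyak–Łojasiewicz objectives follow by short arguments.

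## 1. Introduction

Training a model on $n$ data points commonly leads to the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)\equiv\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the losses $f_i$ are smooth and possibly non-convex. Franchini, Porta, Ruggiero, Trombini and Zanni [1] solve (1) by a stochastic gradient descent (SGD) method in which the variances of the gradient estimates are summable and the learning rate is found by backtracking on the current mini-batch. Their main result, [1, Theorem 2.1], underlies the rest of their analysis. It gives an $\mathcal O(1/T)$ stationarity rate and almost sure convergence of the gradients to zero, provided that the first trial learning rate satisfies $\alpha_{max}<2/L$, where $L$ is a Lipschitz constant of $\nabla f$.

The difficulty is that the learning rate depends on the mini-batch, so it cannot be taken out of a conditional expectation. One only knows that it lies in a fixed interval $[\tilde\alpha,\alpha_{max}]$.

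**Related works.** The proof in [1] follows Vaswani et al. [2, Theorem 3]. It expands the inner product of the true and the stochastic gradient by polarization and bounds the learning rate separately in four terms. This produces a decrease coefficient whose sign has to be studied afterwards. Coefficients of the same form, with corresponding restrictions on the parameters, occur in [3,4]. For a fixed mini-batch size, Tsukada and Iiduka [5, Theorem 3.1] state a bound with the same decrease coefficient as ours when $\alpha_{max}\le1/L$, with $L$ the mean of the Lipschitz constants of the $\nabla f_i$. They treat larger $\alpha_{max}$ as a second case, under conditions on the line search parameters.

The closest short argument known to us is the descent inequality of Li et al. [6, Lemma 2]. After discarding a term, it gives convergence at once for $\alpha_{max}\le1/L$, but this covers neither the full range nor the constants of [1]. Our key inequality is a weighted version of it. Wang, Shanbhag and Xie [7] need no upper limit on $\alpha_{max}$. Their longer argument uses a monotone line search and variance bounds at points other than the iterates, neither of which is assumed in [1]. A related analysis for composite objectives is given in [8].

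**Contributions.** We merge the curvature term with the inner product *before* bounding the learning rate from below. The guaranteed decrease of $f$ is then the learning rate times a difference of two squares, one of which is the squared gradient error. The decrease coefficient becomes $\tilde\alpha(2-L\alpha_{max})$, which is positive by hypothesis.

This proves the theorem under exactly the assumptions of [1]. Two details of the printed statement must be changed, because they are false: its constant $\delta$ need not be positive, and a factor $2$ present in its proof is missing from its bound. For completeness we also derive Theorems 2.2–2.4 of [1], by standard techniques. No result of [1] is used in our proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E$ for expectation and $\mathbb E_k$ for expectation conditional on $x^{(0)},\dots,x^{(k)}$. The point $x^{(0)}$ is deterministic.

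**Outline of the paper.** Section 2 describes the method and proves the convergence results. Section 3 recovers the constants of [1], shows that the two corrections are necessary and compares the proofs. Section 4 concludes.

## 2. The algorithm and its convergence analysis

Given a random mini-batch $\mathcal N_k$ of $N_k$ indices, let $f_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}f_i$. The method is

$$x^{(k+1)}=x^{(k)}-\alpha_kg_k,\qquad g_k=\nabla f_{\mathcal N_k}(x^{(k)}), \tag{2}$$

with $\alpha_k$ computed by Algorithm 1. We denote the gradient error by $e_k=g_k-\nabla f(x^{(k)})$.

> **Algorithm 1** Backtracking for $\alpha_k$
>
> The parameters are $\alpha_{max}>0$, $\beta,\gamma\in(0,1)$ and an integer $M\ge0$. Return the first $\alpha$ among $\alpha_{max},\beta\alpha_{max},\beta^2\alpha_{max},\dots$ such that
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le\max_{0\le j\le\min\{k,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)})-\gamma\alpha\|g_k\|^2 .$$

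**Assumptions**

- **(A)** $f^*=\inf f$ is finite.
- **(B)** Each $\nabla f_i$ is $L_{max}$-Lipschitz and $\nabla f$ is $L$-Lipschitz, with $L,L_{max}>0$.
- **(C)** $\mathbb E_k[e_k]=0$.
- **(D)** $\mathbb E_k[\|e_k\|^2]\le\varepsilon_k$, where $\{\varepsilon_k\}$ is a deterministic, positive and summable sequence.

All four are among the hypotheses of [1, Theorem 2.1]. We use the Descent Lemma: if $\nabla h$ is $\Lambda$-Lipschitz, then

$$h(x+u)-h(x)-\nabla h(x)^Tu=\int_0^1\big(\nabla h(x+tu)-\nabla h(x)\big)^Tu\,dt\le\frac\Lambda2\|u\|^2. \tag{3}$$

The line search enters only through the following classical bound, which goes back to Armijo [9]; see also [1, Lemma 2.2].

**Lemma 2.1.** *Under (B), Algorithm 1 terminates and*

$$\tilde\alpha:=\min\Big\{\alpha_{max},\frac{2\beta(1-\gamma)}{L_{max}}\Big\}\le\alpha_k\le\alpha_{max}.$$

**Proof.** If $0<\alpha\le2(1-\gamma)/L_{max}$, then (3) gives $f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le f_{\mathcal N_k}(x^{(k)})-\gamma\alpha\|g_k\|^2$, so $\alpha$ passes the test. Hence the search terminates. Either $\alpha_k=\alpha_{max}$, or $\alpha_k/\beta$ was rejected and therefore exceeds $2(1-\gamma)/L_{max}$. □

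We can now prove the main result, which concerns general non-convex objectives.

**Theorem 2.1.** *Assume (A)–(D) and $\alpha_{max}<2/L$, and define the positive constants*

$$s=2-L\alpha_{max},\qquad\delta_*=s\tilde\alpha,\qquad\xi_*=(2-s)\tilde\alpha+\frac{\alpha_{max}-\tilde\alpha}{s}.$$

*Then, for every $T\ge1$, the iterates (2) satisfy*

$$\min_{0\le k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\frac1T\sum_{k=0}^{T-1}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\frac{2(f(x^{(0)})-f^*)}{\delta_*T}+\frac{\xi_*}{\delta_*T}\sum_{k=0}^{T-1}\varepsilon_k. \tag{4}$$

*Furthermore,*

*(i) $\sum_{k=0}^\infty\mathbb E[\|\nabla f(x^{(k)})\|^2]<\infty$;*

*(ii) almost surely, $\sum_{k=0}^\infty\|\nabla f(x^{(k)})\|^2<\infty$ and $\nabla f(x^{(k)})\to0$.*

**Proof.** We use, in order, (3), the bound $L\alpha_k\le2-s$, completion of the square and Lemma 2.1:

$$\begin{aligned}
2\big(f(x^{(k)})-f(x^{(k+1)})\big)&\ge2\alpha_k(g_k-e_k)^Tg_k-L\alpha_k^2\|g_k\|^2\\
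&\ge\alpha_k\big(s\|g_k\|^2-2e_k^Tg_k\big)\\
&=\frac{\alpha_k}{s}\big(\|sg_k-e_k\|^2-\|e_k\|^2\big)\\
&\ge\frac{\tilde\alpha}{s}\|sg_k-e_k\|^2-\frac{\alpha_{max}}{s}\|e_k\|^2 .
\end{aligned}\tag{5}$$

By (A), (D) and induction, (5) shows that every $f(x^{(k)})$ is integrable. Since $sg_k-e_k=s\nabla f(x^{(k)})+(s-1)e_k$, assumption (C) gives

$$\mathbb E_k[\|sg_k-e_k\|^2]=s^2\|\nabla f(x^{(k)})\|^2+(s-1)^2\,\mathbb E_k[\|e_k\|^2].$$

As $\alpha_{max}-(s-1)^2\tilde\alpha=s\xi_*$, taking expectations in (5) and using (D) yields

$$2\,\mathbb E[f(x^{(k)})-f(x^{(k+1)})]\ge\delta_*\,\mathbb E[\|\nabla f(x^{(k)})\|^2]-\xi_*\varepsilon_k. \tag{6}$$

Summing over $k<T$ and using $f\ge f^*$ proves (4) and, as $T\to\infty$, item (i). By monotone convergence, (i) says that $\sum_k\|\nabla f(x^{(k)})\|^2$ has finite mean. This series is therefore finite almost surely, which gives (ii). □

This completes the proof of the main theorem. The rest of the section derives the other results of [1] from it. We write $\Delta_k=\mathbb E[f(x^{(k)})-f^*]$ and $X^*=\operatorname{argmin}f$.

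We begin with the convex case, where convexity is required of $f$ only, and not of each $f_i$. The proof is the usual quasi-Fejér argument [10]. It uses the cocoercivity inequality [11, Theorem 2.1.5]: if $f$ is convex and $\nabla f$ is $L$-Lipschitz, then

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\qquad\text{for all }x,y\in\mathbb R^d.$$

**Theorem 2.2.** *In addition to the hypotheses of Theorem 2.1, let $f$ be convex, $X^*\ne\emptyset$ and $\sum_k\sqrt{\varepsilon_k}<\infty$. Then $\{x^{(k)}\}$ converges almost surely to a point of $X^*$.*

**Proof.** For $x^*\in X^*$ and $0<\alpha<2/L$, cocoercivity gives

$$\|x-\alpha\nabla f(x)-x^*\|^2\le\|x-x^*\|^2-\alpha\big(\tfrac2L-\alpha\big)\|\nabla f(x)\|^2\le\|x-x^*\|^2.$$

By the triangle inequality, every realization therefore satisfies

$$\|x^{(k)}-x^*\|\le\|x^{(j)}-x^*\|+\alpha_{max}\sum_{i=j}^{k-1}\|e_i\|\qquad\text{for all }j\le k,\ x^*\in X^*. \tag{7}$$

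Since $\mathbb E[\|e_i\|]\le\sqrt{\varepsilon_i}$, the series $\sum_i\|e_i\|$ converges almost surely. Fix a realization where it converges and $\nabla f(x^{(k)})\to0$. By (7) the iterates are bounded, so they have a cluster point $\bar x$. This point is stationary, hence it belongs to $X^*$. Apply (7) with $x^*=\bar x$ and let $j\to\infty$ along a subsequence on which $x^{(j)}\to\bar x$. This gives $\limsup_k\|x^{(k)}-\bar x\|=0$. □

The next theorem gives the corresponding rates.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, the averages $\bar x^{(K)}=\frac1{K+1}\sum_{k=0}^Kx^{(k)}$ satisfy $\mathbb E[f(\bar x^{(K)})-f^*]=\mathcal O(1/K)$. If also $\sum_kk\varepsilon_k<\infty$, then $\Delta_k=o(1/k)$.*

**Proof.** Fix $x^*\in X^*$ and set $r_k=\|x^{(k)}-x^*\|$. By (7) and Minkowski's inequality, $\mathbb E[r_k^2]\le R^2$ with $R=r_0+\alpha_{max}\sum_i\sqrt{\varepsilon_i}$. Expanding $r_{k+1}^2$ and using $\nabla f(x^{(k)})^T(x^{(k)}-x^*)\ge f(x^{(k)})-f^*\ge0$, we get

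$$r_{k+1}^2\le r_k^2-2\tilde\alpha\big(f(x^{(k)})-f^*\big)+2\alpha_{max}r_k\|e_k\|+\alpha_{max}^2\|g_k\|^2 .$$

Take expectations and sum. The Cauchy–Schwarz inequality, (C), (D) and Theorem 2.1(i) give

$$2\tilde\alpha\sum_k\Delta_k\le r_0^2+2\alpha_{max}R\sum_k\sqrt{\varepsilon_k}+\alpha_{max}^2\sum_k\big(\mathbb E[\|\nabla f(x^{(k)})\|^2]+\varepsilon_k\big)<\infty .$$

The first claim follows, since $\mathbb E[f(\bar x^{(K)})-f^*]\le\frac1{K+1}\sum_k\Delta_k$ by convexity.

By (6), $\Delta_k\le\Delta_j+\frac{\xi_*}2\sum_{i=j}^{k-1}\varepsilon_i$ for $j\le k$. Summing over $j=m,\dots,k$, where $m\ge1$, we obtain

$$(k-m+1)\Delta_k\le\sum_{i\ge m}\Big(\Delta_i+\frac{\xi_*}2\,i\varepsilon_i\Big).$$

If $\sum_i i\varepsilon_i<\infty$, then $\limsup_kk\Delta_k$ is bounded by every tail of a convergent series, so it is zero. □

Finally we consider the Polyak–Łojasiewicz (PL) condition with constant $c>0$, namely $\|\nabla f(x)\|^2\ge2c(f(x)-f^*)$ for all $x$. The recursion below is standard [12,13]. We leave aside constant $f$, for which $\Delta_k\equiv0$.

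**Theorem 2.4.** *In addition to the hypotheses of Theorem 2.1, let $f$ be non-constant and satisfy the PL condition, and let $\varepsilon_k\to0$ R-linearly. Then $\theta=1-c\delta_*\in[0,1)$, and there are $\tau>0$ and $\rho\in(0,1)$ such that*

$$\Delta_k\le\theta^k\Delta_0+\tau\rho^k\qquad\text{for all }k\ge0.$$

**Proof.** By (3) with $u=-\nabla f(x)/L$, we have $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Hence $c\le L$, and

$$0<c\delta_*\le L\alpha_{max}(2-L\alpha_{max})\le1. \tag{8}$$

Choose $\rho\in(\theta,1)$ and $C>0$ with $\varepsilon_k\le C\rho^k$, and set $\tau=\xi_*C/(2(\rho-\theta))$. Inequality (6) and the PL condition give $\Delta_{k+1}\le\theta\Delta_k+(\rho-\theta)\tau\rho^k$. The claim follows by induction. □

## 3. A comparison with the original theorem

Items (i) and (ii) of Theorem 2.1 are exactly those of [1]. The rate in [1] is expressed through the constants

$$\delta=2\tilde\alpha-L\alpha_{max}^2,\qquad\xi=\alpha_{max}-\tilde\alpha+L\alpha_{max}^2 .$$

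When $\delta>0$, the proof given there yields [1, Eq. (10)]

$$\frac1T\sum_{k=0}^{T-1}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\frac{2(f(x^{(0)})-f^*)}{\delta T}+\frac{\xi}{\delta T}\sum_{k=0}^{T-1}\varepsilon_k. \tag{9}$$

### Recovery of the original constants

**Proposition 3.1.** *Let $\alpha_{max}<2/L$. Then $\delta_*\ge\delta$. If $\delta>0$, then also $\xi_*/\delta_*\le\xi/\delta$, so (4) implies (9).*

**Proof.** Put $q=L\alpha_{max}=2-s$ and $D=\alpha_{max}-\tilde\alpha\ge0$. Substitution gives $\delta_*-\delta=qD\ge0$ and $s\xi-q\delta=(2+q)D\ge D$. For $\delta>0$ it follows that

$$\frac{\xi_*}{\delta_*}=\frac qs+\frac D{s\delta_*}\le\frac{q\delta+D}{s\delta}\le\frac\xi\delta.\qquad\square$$

When $\tilde\alpha=\alpha_{max}$, both bounds reduce to the constant learning rate estimate of Ghadimi and Lan [14], with $\varepsilon_k$ in place of a fixed variance.

Since $0\le\theta\le\min\{1,1-c\delta\}$, Theorem 2.4 also gives the bound $\Delta_{k+1}\le(1-c\delta)^k\Delta_0+\tau\rho^k$ of [1, Theorem 2.4]. That theorem further assumes convexity and $\alpha_{max}<1/L$. In this range the last inequality in (8) is strict, so $c\delta<1$, as claimed there.

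### Necessity of the two corrections

The printed statement of [1, Theorem 2.1] asserts that $\alpha_{max}<2/L$ implies $\delta>0$. It also bounds $\min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]$ by the right-hand side of (9) with $1$ in place of the factor $2$. To see that both assertions fail, take

$$n=d=1,\quad f(x)=x^2/2,\quad x^{(0)}=1,\quad L=L_{max}=\alpha_{max}=1,\quad\gamma=1/4.$$

Here $e_k=0$, so all the hypotheses of [1] hold for any positive summable $\{\varepsilon_k\}$.

- For $\beta=1/6$ we have $\tilde\alpha=1/4$ and $\delta=-1/2$, so the printed upper bound is negative. Theorem 2.1 applies with $\delta_*=1/4$.
- For $\beta=2/3$ we have $\tilde\alpha=\delta=\xi=1$. At $T=1$ the printed bound reads $1\le\frac12+\varepsilon_0$, which is false for $\varepsilon_0<\frac12$. Letting $\varepsilon_0\to0$ shows that no factor smaller than $2$ is valid.

If $\delta>0$, the printed bound does hold for all sufficiently large $T$. Indeed, its right-hand side is at least $\xi\varepsilon_0/(\delta T)$, while Theorem 2.1(i) gives

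$$T\min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le2\sum_{k\ge\lfloor T/2\rfloor}\mathbb E[\|\nabla f(x^{(k)})\|^2]\longrightarrow0 .$$

### Structure of the proofs

Both proofs use the Descent Lemma, the backtracking bound and a telescoping sum. The proof in [1] also contains a two-case discussion of the sign of $\delta$, a four-term estimate, a passage from variances to second moments and back, and the Robbins–Siegmund lemma. Replacing that lemma by monotone convergence is routine.

The substantial simplification is (5). In [1] the gain from a step is estimated at $\tilde\alpha$ and its curvature cost at $\alpha_{max}$, so the estimated cost can exceed the estimated gain. In (5) they keep a common factor $\alpha_k$ until they have been combined into a square, and no sign remains to be checked. For $s=1$ this square is $\|\nabla f(x^{(k)})\|^2$, and (5) becomes the consequence of [6, Lemma 2] mentioned in the introduction. The weight $s=2-L\alpha_{max}$ lets one inequality give both the full range of $\alpha_{max}$ and the constants of (9).

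## 4. Conclusions

The non-convex convergence theorem of [1], with its constants corrected, follows from one completed square and a telescoping sum. The argument also covers the parameters with $\delta\le0$, which the theorem admits but the original proof does not reach. The line search is used only through Lemma 2.1. Theorems 2.1–2.4 therefore hold for any learning rates in a fixed interval $[\tilde\alpha,\alpha_{max}]\subset(0,2/L)$, however they depend on the current mini-batch.
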